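\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Heavy Tails Cost Only an Additive Term in\\ Zeroth-Order Nonconvex Nonsmooth Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many function evaluations are needed to find a $(\delta,\epsilon)$-Goldstein stationary point of a stochastic Lipschitz objective on $\R^d$, when the Lipschitz constant of a sample has only a finite $p$th moment, $p\in(1,2]$. With $q=p/(p-1)$, the known upper bound is $O(d^{q/2}\delta^{-1}\epsilon^{-1-q})$. We give an algorithm that evaluates some samples repeatedly and needs only
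$\tO(d\delta^{-1}\epsilon^{-3}+\min\{d,\delta^{-1}\epsilon^{-1}\}\,\epsilon^{-q})$
evaluations. Its first term depends on the noise only through the mean of the Lipschitz constant. We also prove the lower bound $\widetilde\Omega(d\delta^{-1}\epsilon^{-3}+\epsilon^{-q})$ for all randomized algorithms, already in polylogarithmic dimension. Hence, for every $p\ge 3/2$, the minimax complexity is $\widetilde\Theta(d\delta^{-1}\epsilon^{-3})$, as under bounded variance. For $p<3/2$ the same holds when $d$ or $1/\delta$ is large, and otherwise the bounds differ only in the coefficient of $\epsilon^{-q}$.
\end{abstract}

\section{Introduction}
We are interested in the problem
\begin{equation}\label{obj}
\min_{x\in\R^d} f(x)=\E_{\xi}[F(x;\xi)],
\end{equation}
in which $F(\cdot;\xi)$ has Lipschitz constant $L(\xi)$ and need not be convex or differentiable. The algorithm sees only values of the sampled functions and must return a $(\delta,\epsilon)$-Goldstein stationary point. If $L(\xi)$ has a finite second moment, $O(d\delta^{-1}\epsilon^{-3})$ evaluations suffice \cite{KS24}.

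Liu and Luo \cite{LL26} treated heavy tails, assuming only $\E[L(\xi)^p]\le L^p$ for some $p\in(1,2]$. Throughout, let $q=p/(p-1)$. Their clipped method ZOCOON uses $O(d^{q/2}\delta^{-1}\epsilon^{-1-q})$ evaluations. They observed that the dependence on $\delta$ and $\epsilon$ agrees with a first-order lower bound, and asked whether the dependence on $d$ is optimal.

We show that the exponents of $d$ and of $1/\epsilon$ can both be lowered, and we determine the optimal rate for all $p\ge3/2$. The assumption has a feature that clipping does not use. It bounds the \emph{global} Lipschitz constant of a sample, so the few samples that can produce a large difference quotient are the same everywhere in $\R^d$. An algorithm that stores its samples (data points or simulator seeds) has to find them only once. Our contributions are as follows.

\begin{itemize}
\item \textbf{Heavy tails enter additively (Theorem~\ref{thm:upper}).} Our layered online-to-nonconvex method (LOON) needs $\tO(d\delta^{-1}\epsilon^{-3}+d\epsilon^{-q})$ evaluations, without observing any $L(\xi)$. At $p=3/2$ this replaces $d^{3/2}\delta^{-1}\epsilon^{-4}$ by $d\delta^{-1}\epsilon^{-3}$. The first term is proportional to $(\E L(\xi))^2$ in place of $\E[L(\xi)^2]$, which refines \cite{KS24} even at $p=2$.
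\item \textbf{The first term is necessary (Theorem~\ref{thm:lower}).} We prove a lower bound of $\widetilde\Omega(d\delta^{-1}\epsilon^{-3})$ that is linear in the initial gap. It allows arbitrary reuse of samples and requires only polylogarithmic dimension. For Goldstein stationarity, and up to logarithms, this answers two questions of Xia and Yuan \cite{XY26}.
\end{itemize}

Table~\ref{tbl} compares the bounds. One case is not settled. If $p<3/2$ and both $d$ and $(\delta\epsilon)^{-1}$ are below $\epsilon^{2-q}$, we only locate the coefficient of $\epsilon^{-q}$ between $1$ and $\min\{d,(\delta\epsilon)^{-1}\}$.

\begin{table}[t]
\centering
\caption{Evaluations needed for a $(\delta,\epsilon)$-Goldstein stationary point, with unit Lipschitz moment, unit initial gap, $\delta\le1$ and $q=p/(p-1)$.}\label{tbl}
\smallskip
\begin{tabular}{llll}
\toprule
Method & Complexity & Conditions & Reference\\
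\midrule
ZOO2N & $O(d\delta^{-1}\epsilon^{-3})$ & $p=2$ & \cite{KS24}\\
ZOCOON & $O(d^{q/2}\delta^{-1}\epsilon^{-1-q})$ & $p\in(1,2]$ & \cite{LL26}\\
LOON & $\tO(d\delta^{-1}\epsilon^{-3})$ & $p\in[3/2,2]$ & Theorem~\ref{thm:upper}\\
LOON & $\tO(d\delta^{-1}\epsilon^{-3}+\min\{d,\delta^{-1}\epsilon^{-1}\}\epsilon^{-q})$ & $p\in(1,2]$ & Theorem~\ref{thm:upper}\\
\midrule
Lower bound & $\Omega(d\delta^{-1}\epsilon^{-3})$ & polynomial $d$ & \cite{XY26}\\
Lower bound & $\widetilde\Omega(d\delta^{-1}\epsilon^{-3}+\epsilon^{-q})$ & polylogarithmic $d$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Paper Organization}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:method} gives the algorithm and the hard instance, and derives the theorems from six lemmas. Section~\ref{sec:conclusion} concludes. The lemmas are proved in the appendix.

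\section{Related Work}\label{sec:related}
Zhang et al.\ \cite{ZLJ20} gave the first finite-time guarantees for Goldstein stationarity. Cutkosky et al.\ \cite{CMO23} obtained the stochastic first-order rate $O(\delta^{-1}\epsilon^{-3})$ through their online-to-nonconvex conversion, which is our outer loop. Zeroth-order bounds were developed in \cite{LZJ22,CXL23,KS24}. We use the smoothing argument of Kornowski and Shamir \cite{KS24} and Shamir's concentration argument for two-point estimates \cite{Sha17}.

Under heavy tails, the first-order rate $\delta^{-1}\epsilon^{-1-q}$ is attained in \cite{LWZ24}, and a matching lower bound is given in \cite{Liu25}. That lower bound concerns dimension-free rates with fresh noise at each query, so it does not conflict with our results. Zeroth-order methods for heavy tails are studied in \cite{Kor23} for convex objectives, in \cite{EB26} for smooth ones, and in \cite{LL26} for problem (\ref{obj}). The last two have dimension factor $d^{q/2}$. Like \cite{EB26}, we clip scalar difference quotients.

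For finite sums, sampling in proportion to known constants of the components is a standard way to replace a second moment by a squared mean \cite{NSW14,ZZ15}, and such weights can be learned online \cite{BKL18}. Using a different sample size for each term of a telescoping sum comes from multilevel Monte Carlo \cite{Gil08}. Reuse of samples has been justified by uniform convergence of gradients \cite{MBM18,KLT24} and, under heavy tails, by stability \cite{CWYL26}. Our additional step is to charge the bias from undetected large samples to their detection, which happens once per sample.

Duchi et al.\ \cite{DJWW15} proved the factor $d$ necessary for convex problems. Chains of hidden directions give first-order lower bounds for stationarity \cite{CDHS20,ACD23}; see \cite{Kor26} for the nonsmooth case. The product $d\delta^{-1}\epsilon^{-3}$ was shown necessary on a ball in \cite{ZW26}, and on $\R^d$ by Xia and Yuan \cite{XY26}. With initial gap $\Delta$, their bounds require $d\gtrsim\min\{\Delta/(\delta\epsilon),L^2/\epsilon^2\}$, and they are linear in $\Delta$ only while $\Delta/(\delta\epsilon)$ is at most a fixed power of $L/\epsilon$. They ask whether the linear dependence persists, and whether a nonsmooth construction can show it. We adopt their plan of multiplying a number of stages by the cost of estimating one direction, but use a different geometry.

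\section{Preliminaries}\label{sec:prelim}
\begin{assumption}\label{asm:lip}
Each $F(\cdot;\xi)$ is $L(\xi)$-Lipschitz, with $\E[L(\xi)^p]\le L^p$ and $\E[L(\xi)]\le G\le L$.
\end{assumption}
By Jensen's inequality one may always take $G=L$, which gives the assumption of \cite{LL26}.

\begin{assumption}\label{asm:gap}
The initial point $x_0=0$ satisfies $f(x_0)-\inf f\le\Delta$.
\end{assumption}

\begin{definition}[\cite{ZLJ20}]
Let $\partial f$ be the Clarke subdifferential and $\partial_\delta f(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\delta}\partial f(y)$. Write $\|\nabla f(x)\|_\delta$ for the least norm of an element of $\partial_\delta f(x)$. The point $x$ is $(\delta,\epsilon)$-Goldstein stationary if $\|\nabla f(x)\|_\delta\le\epsilon$.
\end{definition}

\begin{definition}
The oracle holds i.i.d.\ samples $\xi^{(1)},\xi^{(2)},\dots$. An \emph{evaluation} takes an adaptively chosen pair $(x,i)$ and returns $F(x;\xi^{(i)})$. Let $\mathsf Q$ be the least number of evaluations with which some randomized algorithm finds a $(\delta,\epsilon)$-Goldstein stationary point, with probability at least $2/3$, on every instance satisfying Assumptions~\ref{asm:lip} and~\ref{asm:gap}.
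\end{definition}
As in \cite{XY26}, a sample may be evaluated any number of times, and every evaluation is counted. ZOCOON evaluates each sample only twice. Our upper bounds use the additional freedom.

We write $a_+=\max\{a,0\}$. Constants $c,C>0$ depend only on $p$ in the upper bounds and are absolute in the lower bounds. A tilde hides polylogarithmic factors in $d$, $L/\epsilon$ and $\Delta/(\delta\epsilon)$. We need the following standard facts about smoothing.

\begin{lemma}[\cite{LZJ22,KS24}]\label{lem:smooth}
Let $h(x)=\E f(x+v)$ with $v$ uniform in the unit ball, and let
\[
s(x,w;\xi)=\tfrac{\sqrt d}{2}\big(F(x+w;\xi)-F(x-w;\xi)\big).
\]
Then $h$ is continuously differentiable, $|h-f|\le G$, and $\nabla h(x)\in\partial_1f(x)$. Moreover, $\nabla h(x)=\sqrt d\,\E[s(x,w;\xi)\,w]$ for $w$ uniform on the unit sphere.
\end{lemma}

\section{Methodology}\label{sec:method}
\subsection{The Algorithm and Main Results}
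Assume $\epsilon\le G$ and put
\[
N=\frac{\Delta+\delta G}{\delta\epsilon}.
\]
Replacing $F(x;\xi)$ by $\frac{2}{\delta G}F(\delta x/2;\xi)$ preserves $N$, $G/\epsilon$ and $L/\epsilon$. We therefore describe and analyze the algorithm in units where $\delta=2$ and $G=1$, so that $\epsilon\le1\le L$.

We split a difference quotient into dyadic layers. With $[s]_a=\max\{-a,\min\{a,s\}\}$, define
\[
\psi_0(s)=[s]_1,\qquad \psi_j(s)=[s]_{2^j}-[s]_{2^{j-1}}\quad(j\ge1),\qquad
Y_j(x,w;\xi)=\sqrt d\,\psi_j(s(x,w;\xi))\,w .
\]
Computing $Y_j$ takes two evaluations. We say that it \emph{fires} if it is nonzero. Put $\omega_j=L^p2^{-j(p-1)}$, and let $J\ge0$ be the least index with $\omega_J\le\epsilon$. Only the layers $0\le j\le J$ are used. Set
\[
\ell=\lceil C_0\log(2dNL/\epsilon)\rceil,\qquad
\pi_j=2^{-j}\min\{1,\omega_j\},\qquad
n_j=\lceil \ell^4d\,\epsilon^{-2}\,2^j\omega_j\rceil ,
\]
where $C_0=C_0(p)$ is large compared with all other constants.

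Algorithm~\ref{alg:outer} is the outer loop. Its main gradient estimator is Algorithm~\ref{alg:pool}, which keeps for each layer a fixed pool of samples and a list of those that have fired. Algorithm~\ref{alg:fresh} is a simpler alternative that keeps nothing between calls and is useful when $d>N$. Every direction $w$ is drawn independently and uniformly from the unit sphere.

\begin{algorithm}[ht]
\caption{Layered Online-to-Nonconvex (LOON)}\label{alg:outer}
\begin{algorithmic}[1]
\STATE \textbf{Input:} a gradient estimator with its parameters $V$ and $M_0$.
\STATE Set $T=\lceil V^2/\epsilon^2\rceil$, $K=\lceil\max\{N,M_0/T\}\rceil$, $M=KT$, $\eta=1/(VT^{3/2})$, $u_1=0$.
\FOR{$t=1,\dots,M$}
\STATE Set $x_t=x_{t-1}+u_t$ and draw $z_t$ uniformly from the segment $[x_{t-1},x_t]$.
\STATE Call the estimator at $z_t$ to obtain $g_t$.
\STATE Let $u_{t+1}$ be the projection of $u_t-\eta g_t$ onto the ball of radius $1/T$ about $0$.
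\ENDFOR
\STATE Split $1,\dots,M$ into $K$ consecutive blocks of length $T$.
\STATE \textbf{Return} $x_{\rm out}$, the average of $z_t$ over a uniformly random block.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Pooled estimator at $z$ \quad($V^2=\ell^7d$, \ $M_0=\ell^8dL^q\epsilon^{-\max\{3,q\}}$)}\label{alg:pool}
\begin{algorithmic}[1]
\STATE Before the first call, reserve samples $\xi_{j,1},\dots,\xi_{j,n_j}$ and set $S_j=\emptyset$ for each $j$.
\FOR{$j=0,\dots,J$}
\STATE If $S_j=\emptyset$, set $g^j=0$. Otherwise draw $i\in S_j$ uniformly and set $g^j=\frac{|S_j|}{n_j}Y_j(z,w;\xi_{j,i})$.
\STATE \emph{Probe:} draw $i'\in\{1,\dots,n_j\}$ uniformly. If $Y_j(z,w';\xi_{j,i'})$ fires, add $i'$ to $S_j$.
\ENDFOR
\STATE \textbf{Return} $\sum_jg^j$.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Fresh estimator at $z$ \quad($V^2=\ell^4$, \ $M_0=0$)}\label{alg:fresh}
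\begin{algorithmic}[1]
\FOR{$j=0,\dots,J$}
\STATE Let $g^j$ be the average of $k_j=\lceil4^j\pi_j\rceil$ independent copies of the following vector $Z_j$.
\STATE \quad Take a new sample $\xi$. If $Y_j(z,w_0;\xi)$ does not fire, set $Z_j=0$.
\STATE \quad Otherwise, let $Z_j$ be the average of the nonzero vectors among $Y_j(z,w_0;\xi),\dots,Y_j(z,w_d;\xi)$.
\ENDFOR
\STATE \textbf{Return} $\sum_jg^j$.
\end{algorithmic}
\end{algorithm}

The results are stated in the original units.

\begin{theorem}\label{thm:upper}
Under Assumptions~\ref{asm:lip} and~\ref{asm:gap}, for every $d\ge1$, $\delta>0$ and $0<\epsilon\le G$, LOON satisfies $\E\|\nabla f(x_{\rm out})\|_\delta\le C\epsilon$ with either estimator.
\begin{enumerate}
\item[(a)] With Algorithm~\ref{alg:pool}, the number of evaluations is
\[
\tO\left(\frac{d(\Delta+\delta G)G^2}{\delta\epsilon^3}+d\Big(\frac L\epsilon\Big)^q\Big(\frac G\epsilon\Big)^{(3-q)_+}\right).
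\]
\item[(b)] With Algorithm~\ref{alg:fresh}, the expected number of evaluations is
\[
\tO\left(\frac{d(\Delta+\delta G)G^2}{\delta\epsilon^3}+N\Big(\frac L\epsilon\Big)^q\right).
\]
\end{enumerate}
\end{theorem}
In (a), the term that involves the tail does not depend on $\Delta$ or $\delta$, apart from logarithms.

\begin{theorem}\label{thm:lower}
Let $N_0=\Delta/(\delta\epsilon)$. Suppose that $N_0\ge C$, $G/\epsilon\ge(\log_2N_0)^{12}$ and $d\ge C\log^3(N_0G/\epsilon)$. Then
\[
\mathsf Q\ \ge\ \max\left\{\frac{c}{\log^{42}N_0}\cdot\frac{d\Delta G^2}{\delta\epsilon^3},\ \ \frac14\Big(\frac{L}{2\epsilon}\Big)^q\right\}.
\]
The first bound holds even for instances with $\E[L(\xi)^2]\le G^2$.
\end{theorem}
We have not tried to optimize the powers of the logarithms.

\begin{corollary}\label{cor:minimax}
Let $G=L$, $\Delta\ge\delta L$ and $\rho=L/\epsilon$. Under the conditions of Theorem~\ref{thm:lower},
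\[
\widetilde\Omega\big(dN\rho^2+\rho^q\big)\ \le\ \mathsf Q\ \le\ \tO\big(dN\rho^2+\min\{d,N\}\rho^q\big).
\]
In particular, $\mathsf Q=\widetilde\Theta\big(d\Delta L^2/(\delta\epsilon^3)\big)$ whenever $\max\{d,N\}\ge\rho^{q-2}$. This condition always holds for $p\ge3/2$.
\end{corollary}
\begin{proof}
Here $N_0\le N\le2N_0$ and $N\ge\rho$, so $d\rho^3\le dN\rho^2$. Apply Theorem~\ref{thm:upper} with a constant fraction of $\epsilon$, and apply Markov's inequality to the error and to the cost. If $p\ge3/2$, then $\rho^{q-2}\le\rho\le N$.
\end{proof}

\subsection{Convergence Analysis}
We again take $\delta=2$ and $G=1$. For $0\le j\le J$, the definitions give
\begin{equation}\label{eq:omega}
\omega_j\ge\epsilon/2,\qquad 1\le 2^j\omega_j=L^q\omega_j^{2-q},\qquad 4^{-j}\le\pi_j\le2^{-j},\qquad n_j\pi_j\ge1 .
\end{equation}
Since $C_0$ is large, $J+1\le\ell$, and each of $d$, $1/\epsilon$, $M$, $n_j$, $2^J$ is at most $e^\ell$.

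Let $\mathcal F_t$ be generated by the pools, by $z_t$, and by all randomness used before call $t$. Define the bias $b_t=\nabla h(z_t)-\E[g_t\mid\mathcal F_t]$. Let $\bar\nabla$ be the average of $\nabla h(z_t)$ over the selected block. The first lemma is the conversion of \cite{CMO23,KS24} with the bias kept explicit. Only its average over time matters.

\begin{lemma}\label{lem:outer}
If $\E\|g_t\|^2\le V^2$ for all $t$, then
\[
\E\|\nabla f(x_{\rm out})\|_\delta\le\E\|\bar\nabla\|\le6\epsilon+\frac2M\sum_{t=1}^M\E\|b_t\| .
\]
\end{lemma}

Write $\phi_j(x;\xi)=\E_wY_j(x,w;\xi)$, and let $\beta_j(x;\xi)$ be the probability over $w$ that $Y_j(x,w;\xi)$ fires. Call $\xi$ \emph{$j$-heavy} if $j=0$ or $L(\xi)>2^j/\ell$.

\begin{lemma}\label{lem:layers}
For all $x$ and $0\le j\le J$:
\begin{enumerate}
\item[(i)] $\|\nabla h(x)-\sum_{i=0}^J\E\phi_i(x;\xi)\|\le C\epsilon$.
\item[(ii)] $\|\phi_j\|^2\le4^j\beta_j$ and $\E_\xi\|\phi_j\|^2\le C2^j\omega_j$. Also, $\phi_j(\cdot;\xi)$ is $\sqrt dL(\xi)$-Lipschitz.
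\item[(iii)] $\|\phi_j\|\le2^j(\ell\beta_j+e^{-10\ell})$.
\item[(iv)] A sample is $j$-heavy with probability at most $\ell^2\pi_j$. If it is not, then $\beta_j\le e^{-10\ell}$ at every point.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:uniform}
For $0\le j\le J$,
\[
\E\sup_{\|x\|\le M}\Big\|\frac1{n_j}\sum_{i=1}^{n_j}\phi_j(x;\xi_{j,i})-\E_\xi\phi_j(x;\xi)\Big\|\le \frac{C\epsilon}{\ell}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(a)]
Let $S_{j,t}$ be the list at the start of call $t$, and let $S_j^*$ be the final list.

\emph{Second moment.} The number of $j$-heavy samples in pool $j$ is binomial with mean at most $\ell^2n_j\pi_j$. By Lemma~\ref{lem:layers}(iv), the probability that any other sample enters the list is at most $Me^{-10\ell}$. Since $|S_j^*|\le M$ and $n_j\pi_j\ge1$,
\begin{equation}\label{eq:list}
\E|S_j^*|^2\le C(\ell^2n_j\pi_j)^2 .
\end{equation}
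Using $\|Y_j\|\le2^j\sqrt d$ and $2^j\pi_j\le1$, we obtain
\[
\E\|g_t\|^2\le(J+1)\sum_j d\,4^j\,\frac{\E|S_j^*|^2}{n_j^2}\le C\ell^6d\le V^2 .
\]

\emph{Bias.} We have $\E[g_t\mid\mathcal F_t]=\sum_jn_j^{-1}\sum_{i\in S_{j,t}}\phi_j(z_t;\xi_{j,i})$ and $\|z_t\|\le M$. Lemma~\ref{lem:uniform} and parts (i) and (iii) of Lemma~\ref{lem:layers} give
\[
\E\|b_t\|\le C\epsilon+\ell\sum_j2^j\,\E\Big[\frac1{n_j}\sum_{i\notin S_{j,t}}\beta_j(z_t;\xi_{j,i})\Big].
\]
The expression in brackets is exactly the conditional probability that the probe in call $t$ enlarges $S_j$. Its expectations therefore sum over $t$ to $\E|S_j^*|$. By (\ref{eq:list}),
\[
\sum_t\E\|b_t\|\le CM\epsilon+C\ell^3\sum_j2^jn_j\pi_j .
\]
By (\ref{eq:omega}) and $q\ge2$,
\[
2^jn_j\pi_j\le2\ell^4d\epsilon^{-2}L^q\,\omega_j^{2-q}\min\{1,\omega_j\}\le C\ell^4d\epsilon^{-2}L^q\max\{1,\epsilon^{3-q}\}.
\]
Hence $\sum_t\E\|b_t\|\le C(M+M_0)\epsilon\le CM\epsilon$, and Lemma~\ref{lem:outer} gives the error bound. A call makes at most $4\ell$ evaluations, and $M=O(NT+M_0)=\tO(dN\epsilon^{-2}+dL^q\epsilon^{-\max\{3,q\}})$. Restoring the units gives (a).
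\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(b)]
Fix $z$ and $\xi$. If $\beta_j=0$, then $Z_j=0=\phi_j$. Otherwise, given which directions fire, the nonzero vectors are i.i.d.\ with mean $\phi_j/\beta_j$. Thus $\E[Z_j\mid\xi]=\phi_j$. If $X$ is binomial with parameters $d$ and $\beta_j$, then $\E[1/(1+X)]\le1/((d+1)\beta_j)$. Therefore
\[
\E[\|Z_j\|^2\mid\xi]\le\beta_j\Big(\frac{\|\phi_j\|^2}{\beta_j^2}+d\,4^j\,\E\frac1{1+X}\Big)\le2\cdot4^j .
\]
This expectation is also at most $d4^j\beta_j$. Using the first bound for heavy samples and the second for the others gives $\E\|Z_j\|^2\le C\ell^24^j\pi_j$. So each $g^j$ has variance at most $C\ell^2$. By Lemma~\ref{lem:layers}(i), $\|b_t\|\le C\epsilon$ and $\E\|g_t\|^2\le C\ell^3\le V^2$, and Lemma~\ref{lem:outer} applies.

By (\ref{eq:omega}), $k_j\pi_j\le2$ and $k_j\le CL^q\epsilon^{2-q}$. The expected cost of a call is thus at most
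\[
\sum_j2k_j\big(1+d(\ell^2\pi_j+e^{-10\ell})\big)=\tO(d+L^q\epsilon^{2-q}).
\]
There are $M=\tO(N\epsilon^{-2})$ calls.
\end{proof}

\begin{remark}
A failure probability $\gamma$ costs a factor $O(\log^2(2/\gamma))$ in expected evaluations. Among $O(\log(2/\gamma))$ independent runs, one has $\|\bar\nabla\|=O(\epsilon)$ with probability $1-\gamma/2$. For each run, average $\lceil\ell^4/\epsilon^2\rceil$ calls of Algorithm~\ref{alg:fresh} at random points of the selected block. By Chebyshev's inequality, this estimates $\bar\nabla$ within $O(\epsilon)$ with probability $3/4$. Take the median norm of $O(\log(2/\gamma))$ such estimates, and return the run with the smallest median.
\end{remark}

\subsection{Lower Bound Analysis}\label{sec:lower}
The auxiliary notation of this subsection and Appendix~\ref{app:lower} is independent of that used above.

The hard instance has a clock coordinate $\tau$ and about $T$ hidden unit vectors, called \emph{keys}. Finding one key opens access to noisy measurements of the next. The objective must fall by about $T$ while having a polylogarithmic Lipschitz constant, and each key must occupy a polylogarithmic fraction of the $d$ coordinates. We achieve both by storing only $O(\log^2T)$ keys at a time, on a dyadic schedule reminiscent of Bennett's checkpointing \cite{Ben89}.

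\paragraph{Schedule.}
Let $T=2^m$ with $m$ large. Let $2^{\nu(i)}$ be the largest power of two dividing $i$, with $\nu(0)=m$. Put $c_i=1+(m-\nu(i))/(10m)\in[1,1.1]$. For $0\le s<T$ and $1\le t<T$, define
\[
A_s(\tau)=\int_{\tau-1}^{\tau}\min_{0\le i\le s}c_i(z-i)_+\,dz,\qquad a_t=A_{t-1}-A_t\ge0 .
\]
The index $i=t-2^{\nu(t)}$ has $c_i\le c_t-1/(10m)$. Hence $c_t(z-t)\ge c_i(z-i)$ once $z-t\ge11m2^{\nu(t)}$, and $a_t$ vanishes outside $[t-1,\,t+12m2^{\nu(t)}]$.

Let $I_t=[t-6,\,t+12m2^{\nu(t)}+6]$. For each value of $\nu(t)$, a point lies in at most $6m+7$ of these intervals, so it lies in at most $R=7m^2$ in total. Greedy coloring assigns to each $t$ a \emph{register} $r(t)\in\{1,\dots,R\}$ so that intervals with the same register are disjoint.

\paragraph{Instance.}
Let $k=\lfloor(d-1)/R\rfloor$. Write $x=(\tau,y_1,\dots,y_R)$ with $y_r\in\R^k$, ignoring any remaining coordinates. Given $\theta_1,\dots,\theta_{T-1}\in\R^k$, the keys are $v_t=\theta_t/\|\theta_t\|$. Define
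\begin{gather*}
B_r(\tau)=1+\sum_{t:\,r(t)=r}a_t(\tau),\qquad u_r=\frac{y_r}{\max\{B_r(\tau),\|y_r\|\}},\qquad \mu_t=\ip{u_{r(t)}}{v_t},\qquad\mu_0=1,\\
\Gamma_s=\sum_{t=1}^sa_t(\tau)\big(\mu_t-\tfrac12\big),\qquad b(z)=\min\{1,(4-|z|)_+\}.
\end{gather*}
A sample $\xi=(\xi_1,\dots,\xi_{T-1})$ has independent components $\xi_t\sim\mathcal N(0,\sigma^2I/k)$, where $\sigma\ge1$. Set
\begin{equation}\label{eq:hard}
\begin{split}
F(x;\xi)={}&(2-\tau)_++\tfrac14A_0(\tau)-\max_{0\le s<T}\Gamma_s+\sum_{r=1}^R\big(\|y_r\|-B_r(\tau)\big)_+\\
&-\frac1{200}\sum_{t=1}^{T-1}b(\tau-t)\,(2\mu_{t-1}-1)_+\,\big(2+\ip{u_{r(t)}}{\theta_t+\xi_t}\big).
\end{split}
\end{equation}
Since $F$ is affine in $\xi$, we have $f=F(\cdot;0)$. Say that $x$ \emph{hits} key $t$ if $\mu_t(x)>1/2$. Call $\theta$ \emph{regular} if $1/2\le\|\theta_t\|\le2$ for all $t$.

\begin{lemma}\label{lem:geometry}
Let $\theta$ be regular and $k\ge m$. Then $f(0)-\inf f\le2T$ and $\E[L(\xi)^2]\le C(m^2+\sigma)^2$. Every $(m^{-11},m^{-9})$-Goldstein stationary point of $f$ hits some key $t\ge T/2$.
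\end{lemma}

\begin{lemma}\label{lem:info}
Let the $\theta_t\sim\mathcal N(0,I/k)$ be independent, and let $k\ge C(m+\log\sigma)$. The output of an algorithm making at most $cTk\sigma^2$ evaluations hits some key $t\ge T/2$ with probability at most $1/4$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose the largest $m$ with $2^{m+1}m^{20}\le N_0$, and let $\sigma=G/(\epsilon m^{10})$. The hypotheses give
\[
\sigma\ge m^2,\qquad T\ge cN_0/m^{20},\qquad k\ge cd/m^2,\qquad k\ge C(m+\log\sigma).
\]
Use the functions $\epsilon\delta m^{20}F(x/(\delta m^{11});\xi)$. This rescaling multiplies gradients by $\epsilon m^9$, and it maps the stationary points in Lemma~\ref{lem:geometry} onto the $(\delta,\epsilon)$-Goldstein stationary points. For regular $\theta$, the gap is at most $2Tm^{20}\epsilon\delta\le\Delta$, and $(\E L(\xi)^2)^{1/2}\le C\epsilon m^9\sigma\le G$. So both assumptions hold.

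A Gaussian $\theta$ is regular with probability at least $0.99$. An algorithm that succeeds with probability $2/3$ on all regular instances therefore hits a key $t\ge T/2$ with probability at least $0.66$. By Lemma~\ref{lem:info}, it needs more than $cTk\sigma^2\ge c\,dN_0(G/\epsilon)^2m^{-42}$ evaluations.

For the second bound, let $f_\pm(x)=2\epsilon|\ip{x}{e_1}\pm2\delta|$ and $\kappa=(2\epsilon/L)^q$. Let $F=f_\pm/\kappa$ with probability $\kappa$, and $F=0$ otherwise. Both instances satisfy the assumptions, and their sets of $(\delta,\epsilon)$-Goldstein stationary points are disjoint. With at most $1/(4\kappa)$ evaluations, all evaluated samples are zero with probability at least $3/4$. The success probability, averaged over the two signs, is then at most $5/8<2/3$.
\end{proof}

\subsection{Nonconvex Smooth Guarantee}
If $\nabla f$ is $H$-Lipschitz, then $\|\nabla f(x)\|\le\|\nabla f(x)\|_\delta+H\delta$. Taking $\delta=\epsilon/H$ and $G=L$ in Theorem~\ref{thm:upper}(a) gives $\E\|\nabla f(x_{\rm out})\|=O(\epsilon)$ after
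\[
\tO\big(dH\Delta L^2\epsilon^{-4}+d(L/\epsilon)^{\max\{3,q\}}\big)
\]
evaluations. For every $p\ge4/3$ this is the bounded-variance rate $\tO(d\epsilon^{-4})$. The corresponding bound in \cite{LL26} is $O(d^{q/2}\epsilon^{-2-q})$.

\section{Conclusion}\label{sec:conclusion}
When samples can be revisited, a heavy-tailed Lipschitz constant adds a cost that is independent of the initial gap and the Goldstein radius, up to logarithms. The remaining cost is governed by the mean Lipschitz constant and is optimal up to logarithms. This determines the minimax complexity for all $p\ge3/2$, and for all $p>1$ when $d$ or $\Delta/(\delta\epsilon)$ is large. It remains to find the coefficient of $(L/\epsilon)^q$ in the other cases, and to reduce the logarithmic factors.

\appendix
\section{Supporting Facts}
We use the following standard results. See \cite{Ver18} for (F1)--(F3) and \cite[Theorem 2.5.1]{Cla90} for (F4).
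\begin{enumerate}
\item[(F1)] If $\varphi$ is odd and $\Lambda$-Lipschitz on the unit sphere of $\R^d$, then $\Pr_w[\sqrt d\,|\varphi(w)|>a\Lambda]\le2e^{-ca^2}$.
\item[(F2)] The average of $n$ i.i.d.\ centered variables, bounded by $B$ and of variance at most $v$, exceeds $a$ with probability at most $\exp(-cna^2/(v+Ba))$.
\item[(F3)] If $\theta\sim\mathcal N(0,I_k/k)$, then $\Pr[\,|\|\theta\|-1|>a]\le2e^{-cka^2}$.
\item[(F4)] For Lipschitz $f$ and any null set, $\partial f(x)$ is the convex hull of the limits of $\nabla f(x_i)$ along sequences $x_i\to x$ of differentiability points outside that set.
\item[(F5)] If $a\ge0$ on $\R$ and $a'$ is $\Lambda$-Lipschitz, then $(a')^2\le2\Lambda a$.
\end{enumerate}

\section{Convergence Analysis of LOON}
\begin{proof}[Proof of Lemma~\ref{lem:outer}]
The points $z_t$ of a block lie within distance $1$ of their average. By Lemma~\ref{lem:smooth}, $\bar\nabla\in\partial_2f(x_{\rm out})$, which gives the first inequality.

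Let $\bar\nabla_k$ be the average of $\nabla h(z_t)$ over block $k$. For $t$ in that block, set $u_t^*=-\bar\nabla_k/(T\|\bar\nabla_k\|)$, or $u_t^*=0$ if $\bar\nabla_k=0$. Write $\nabla h(z_t)=g_t+b_t+\zeta_t$. The $\zeta_t$ are martingale differences with $\E\|\zeta_t\|^2\le V^2$. Because $z_t$ is uniform on $[x_{t-1},x_t]$,
\[
-(\Delta+2)\le\E[h(x_M)-h(x_0)]=\E\sum_t\ip{\nabla h(z_t)}{u_t}
=-\sum_k\E\|\bar\nabla_k\|+\E\sum_t\ip{g_t+b_t+\zeta_t}{u_t-u_t^*}.
\]
On each block, the regret bound for projected online gradient descent gives
\[
\E\sum\ip{g_t}{u_t-u_t^*}\le\frac{2}{\eta T^2}+\frac{\eta TV^2}{2}=\frac{2.5V}{\sqrt T}.
\]
Also $\E\ip{\zeta_t}{u_t}=0$, and on each block $\E\sum\ip{\zeta_t}{-u_t^*}\le T^{-1}\E\|\sum\zeta_t\|\le V/\sqrt T$. Finally, $\ip{b_t}{u_t-u_t^*}\le2\|b_t\|/T$. Divide by $K$, and use $(\Delta+2)/K\le2\epsilon$ and $V/\sqrt T\le\epsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
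Fix a unit vector $e$ and put $Z=\sqrt d\ip we$. Then $\E Z^2=1$ and $\ip{\phi_j}{e}=\E_w[\psi_j(s)Z]$. By (F1), $Z$ has subgaussian tails at scale $1$, and $s$ has subgaussian tails at scale $L(\xi)$.

(i) The layers sum to $[s]_{2^J}$, and $|s-[s]_a|\le|s|^pa^{1-p}$. By Cauchy--Schwarz, $\E_w[|s|^p|Z|]\le CL(\xi)^p$. The error in direction $e$ is therefore at most $C\omega_J\le C\epsilon$.

(ii) Cauchy--Schwarz gives $\|\phi_j\|^2\le\E_w\psi_j(s)^2$. Both bounds follow from $|\psi_j(s)|\le\min\{2^j,|s|\}$, which implies $\psi_j(s)^2\le2^{j(2-p)}|s|^p$. For the Lipschitz bound, apply Cauchy--Schwarz to a difference, and note that $\psi_j$ is $1$-Lipschitz and $s$ is $\sqrt dL(\xi)$-Lipschitz in $x$.

(iii) We have $|\ip{\phi_j}e|\le2^j(\ell\beta_j+\E[|Z|1_{|Z|>\ell}])$. The last expectation is at most $Ce^{-c\ell^2}\le e^{-10\ell}$.

(iv) The case $j=0$ is trivial. For $j\ge1$, Markov's inequality bounds the probability by both $\ell2^{-j}$ and $\ell^pL^p2^{-jp}$. If $\xi$ is not $j$-heavy, firing requires $|s|>2^{j-1}\ge\ell L(\xi)/2$. By (F1), this has probability at most $2e^{-c\ell^2/4}\le e^{-10\ell}$.
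\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
Take an $\epsilon/(\ell\sqrt d)$-net of the ball of radius $M$ and a $1/2$-net of the unit sphere. There are at most $e^{Cd\ell}$ pairs $(x,e)$ of net points. For each pair, apply (F2) to $\ip{\phi_j(x;\xi)-\E\phi_j(x;\xi)}e$ with $a=\epsilon/\ell$, $v=C2^j\omega_j$ and $B=2^{j+1}$. By (\ref{eq:omega}), $Ba\le4\cdot2^j\omega_j$, so the failure probability is at most $e^{-cd\ell^2}$.

A union bound shows that the deviation is at most $2\epsilon/\ell$ on the whole net, except with probability $e^{-10\ell}$. It never exceeds $2^{j+1}$. By Lemma~\ref{lem:layers}(ii) and $\E L(\xi)\le1$, passing from the net to the ball adds at most $2\epsilon/\ell$ in expectation.
\end{proof}

\section{Analysis of the Hard Instance}\label{app:lower}
\subsection{Proof of Lemma~\ref{lem:geometry}}
Here $o(1)$ refers to $m\to\infty$.

\paragraph{The schedule.}
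The integrand defining $A_s$ is zero for $z\le s$ and has slope in $[1,1.1]$ for $z>s$. Hence $A_s=0$ on $(-\infty,s]$, $0\le A_s'\le1.1$, and $A_s'$ is $1.1$-Lipschitz. Moreover, $A_s'\ge1$ on $[s+1,\infty)$, and $A_0'=1$ on $[1,\infty)$. Put $\alpha_t=a_t/(1+a_t)$. By (F5) and $|a_t'|\le1.1$,
\begin{equation}\label{eq:sqrt}
A_s'\le2\sqrt{A_s},\qquad|a_t'|\le3\sqrt{\alpha_t}.
\end{equation}
For $z\in[t,t+3]$, the integrands of $A_{t-1}$ and $A_t$ differ by at least $(z-t+1)-1.1(z-t)\ge0.7$. Together with $a_t\le A_{t-1}$, this gives
\begin{equation}\label{eq:young}
\alpha_t\ge0.4\ \text{ on }[t+1,t+3],\qquad a_t\le5\ \text{ on }(-\infty,t+3].
\end{equation}

\paragraph{Gap and Lipschitz constant.}
We have $f(0)\le2$ and $\Gamma_s\le(A_0-A_{T-1})/2\le T/2$. The last sum in (\ref{eq:hard}) has at most eight nonzero terms, so $f\ge-T/2-1$.

Locally, $u_r$ is $C/B_r(\tau)$-Lipschitz in $x$. Since $a_t\le B_{r(t)}$, each $a_t\mu_t$ is $C$-Lipschitz, and at most $R$ of them are nonzero near any point. Thus $L(\xi)\le C(m^2+\max_t\|\xi_t\|)$, and $f$ is $Cm^2$-Lipschitz. By (F3) and $k\ge m$, we have $\E\max_t\|\xi_t\|^2\le C\sigma^2$.

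\paragraph{Two directions.}
Fix a point $\bar x$, with clock $\bar\tau$, that hits no key $t\ge T/2$. We show that it is not stationary. Let $\mathcal B$ be the ball of radius $2m^{-11}$ around $\bar x$, and let $\mathcal K=\{t:\bar\tau\in I_t\}$. Only keys in $\mathcal K$ affect $f$ on $\mathcal B$. They have distinct registers, and $B_{r(t)}=1+a_t$ on $\mathcal B$ for $t\in\mathcal K$.

Define two vector fields on $\mathcal B$. The field $X=(1,B_1'u_1,\dots,B_R'u_R)$ advances the clock. The field $Y$ has component $v_t-u_{r(t)}$ in register $r(t)$ for each $t\in\mathcal K$, and is zero elsewhere. Both have norm and Lipschitz constant at most $Cm$.

At almost every point of $\mathcal B$, all the functions appearing in (\ref{eq:hard}) are differentiable and $\|y_r\|\ne B_r$ for all $r$. Consider such a point, and let $s$ maximize $\Gamma_s$ there. The gradient of the maximum is then $\nabla\Gamma_s$. Put
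\[
D_s=\sum_{t\le s}\alpha_t(1-\mu_t),\qquad D=D_{T-1},\qquad W=D_s+\sum_{t:\,|\tau-t|\le3}(2\mu_{t-1}-1)_+(1-\mu_t),
\]
where the sums range over keys. All terms are nonnegative, $D\le2R$, and $D$ is $Cm^2$-Lipschitz.

Along $X$, each $u_r$ and each $(\|y_r\|-B_r)_+$ has derivative zero. At most two of the $b(\tau-t)$ have nonzero derivative. Using $\sum_{t\le s}a_t=A_0-A_s$, we get
\begin{equation}\label{eq:X}
\ip{\nabla f}X=-1_{\tau<2}-\tfrac14A_0'+\tfrac12A_s'+E,\qquad
|E|\le0.04+\sum_{t\le s}|a_t'|(1-\mu_t)\le0.04+Cm\sqrt{D_s}.
\end{equation}
The last step uses (\ref{eq:sqrt}) and Cauchy--Schwarz over at most $R$ terms.

Viewed as a function of the $\mu_t$, the objective is nonincreasing in each. Its slope in $\mu_t$ is at most $-a_t1_{t\le s}-b(\tau-t)(2\mu_{t-1}-1)_+/400$. Now differentiate along $Y$, for $t\in\mathcal K$. If $\|y_{r(t)}\|<B_{r(t)}$, then $\mu_t$ has derivative $(1-\mu_t)/(1+a_t)$. Otherwise $\mu_t$ has nonnegative derivative, and the penalty $(\|y_{r(t)}\|-B_{r(t)})_+$ has derivative $-(1-\mu_t)$. With (\ref{eq:young}), the two cases give
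\begin{equation}\label{eq:Y}
\ip{\nabla f}Y\le-cW .
\end{equation}

\paragraph{Case 1: $D(\bar x)\le m^{-3}$ and $\bar\tau\le T+1$.}
If $\bar\tau\ge T-2$, then (\ref{eq:young}) shows that $\bar x$ hits key $\lceil\bar\tau\rceil-2\ge T/2$, which was excluded. So $A_{T-1}=0$ and $D\le2m^{-3}$ on $\mathcal B$.

A key with $a_t\ge1$ has $\mu_t\ge1-2D\ge3/4$. A key with $a_t<1$ has $a_t(\mu_t-\frac12)\ge a_t/2-2\alpha_t(1-\mu_t)$. Since $s$ is a maximizer,
\[
0\ge\Gamma_{T-1}-\Gamma_s\ge A_s/4-2D .
\]
Hence $A_s'=o(1)$ by (\ref{eq:sqrt}), and (\ref{eq:X}) gives $\ip{\nabla f}X\le-0.21+o(1)$. In this case set $U=X$.

\paragraph{Case 2: $D(\bar x)>m^{-3}$ or $\bar\tau>T+1$.}
We claim that $W\le m^{-4}$ implies $\tau>2$ and $s\le\tau-1$.

Suppose instead that $W\le m^{-4}$, and that $\tau\le2$ or $s>\tau-1$. Then $\tau<T$, so $D(\bar x)>m^{-3}$, and $D\ge m^{-3}/2$ at the current point. Let $t_0=\max\{0,\lceil\tau\rceil-2\}$, so that $t_0\le s$. Either $t_0=0$ and $\mu_{t_0}=1$, or $\alpha_{t_0}\ge0.4$ by (\ref{eq:young}). In both cases $1-\mu_{t_0}\le3W$. There are at most three keys with $t_0<t<\tau+1$, and each appears in the second sum in $W$. Induction on $t$ gives $1-\mu_t\le2W$ for each of them. All later keys have $a_t=0$. Hence $D\le7W\le7m^{-4}$, a contradiction.

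So if $W\le m^{-4}$, then $A_0'=1$ and $A_s'\ge1$, and (\ref{eq:X}) gives $\ip{\nabla f}X\ge0.21-o(1)$. If $W>m^{-4}$, then $|\ip{\nabla f}X|\le Cm^2$ by (\ref{eq:X}), while $m^7\ip{\nabla f}Y\le-cm^3$ by (\ref{eq:Y}). In this case set $U=-X+m^7Y$.

\paragraph{Conclusion.}
In both cases $\ip{\nabla f}U\le-1/5$ almost everywhere on $\mathcal B$, and $U$ has norm and Lipschitz constant at most $Cm^8$. Replacing $U$ by the fixed vector $U(\bar x)$ changes the inner product by at most $Cm^2\cdot m^8\cdot m^{-11}=o(1)$. By (F4), every $g\in\partial_{m^{-11}}f(\bar x)$ satisfies $\ip g{U(\bar x)}\le-1/6$. Hence $\|g\|\ge cm^{-8}>m^{-9}$. \qed

\subsection{Proof of Lemma~\ref{lem:info}}
Let $n=\lfloor k\sigma^2/1000\rfloor$, and treat the output as one more query. For small $c$, there are at most $Tn/4$ queries. The vectors $u_r$ depend only on the query point and have norm at most $1$.

\paragraph{A sequential game.}
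The game keeps a counter $j$, initially $0$. When a query hits key $j+1$, the counter increases by one. After this possible update, the game reveals:
\begin{itemize}
\item the counter $j$, the vectors $\theta_1,\dots,\theta_j$, and the first $j$ components of every sample;
\item if $j<T-1$, the single measurement $\ip{u_{r(j+1)}}{\theta_{j+1}+\xi_{j+1}}$ for the queried sample $\xi$.
\end{itemize}
These data determine the value of (\ref{eq:hard}) with the maximum restricted to $s\le j$ and the last sum restricted to $t\le j+1$. We run the algorithm on these restricted values.

The restricted value equals $F(x;\xi)$ unless the query hits a key beyond the updated counter. Such a key is at least two beyond the previous counter. Given the history of the game, it is therefore uniform on the sphere. By (F1), the probability that this ever happens is at most $T^2n\,e^{-ck}\le0.01$. It remains to show that the counter reaches $T/2$ with probability at most $0.2$.

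\paragraph{One phase.}
Phase $t$ is the period during which $j=t-1$. Call it \emph{short} if it ends after at most $n$ measurements. When it starts, $\theta_t$ and the $t$th components of all samples are independent of the history. We bound the conditional probability that it is short.

Consider an auxiliary run in which the counter is never increased again, padded with dummy queries if necessary. It chooses the same queries up to and including the first hit of key $t$. In this run, orthogonalize each measurement vector against the earlier ones of the phase that used the same sample. A measurement is then either redundant or equivalent to observing $\ip e{\theta_t}+\zeta$. Here $e$ is a unit vector determined by the past, and $\zeta\sim\mathcal N(0,\sigma^2/k)$ is independent of the past and of $\theta_t$.

After $i$ measurements, the posterior of $\theta_t$ is therefore $\mathcal N(\bar\theta_i,\Sigma_i)$ with $\Sigma_i\preceq I/k$. The means form a martingale starting at $0$, with
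\[
\E\|\bar\theta_{i+1}-\bar\theta_i\|^2\le\E\frac{\|\Sigma_ie\|^2}{\ip e{\Sigma_ie}+\sigma^2/k}\le\frac1{k\sigma^2}.
\]
By Doob's inequality, $\max_{i\le n}\|\bar\theta_i\|\ge1/8$ has probability at most $64n/(k\sigma^2)\le0.064$.

Suppose this does not occur and $\|\theta_t\|\ge1/2$. A query chosen after $i\le n$ measurements can then hit key $t$ only if $\ip{u_{r(t)}}{\theta_t-\bar\theta_i}>1/8$. Given the past, that event has probability at most $e^{-k/128}$. By (F3), the phase is short with probability at most
\[
0.064+2e^{-ck}+(n+1)e^{-k/128}\le0.1 .
\]

\paragraph{All phases.}
The expected number of short phases among the first $T/2$ is at most $T/20$. Each query yields at most one measurement. Completing these phases within $Tn/4$ queries thus requires at least $T/4$ of them to be short. By Markov's inequality, this has probability at most $0.2$. \qed

\end{document}
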